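\documentclass[11pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\diag}{diag}

\title[A universal double descent law]{Asymptotic variance of overparameterized nonlinear models: \\ a universal double descent law for trained deep networks}
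\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how strongly a trained nonlinear model must react to label noise when the number of parameters $p$ and the sample size $n$ diverge with $p/n\to\gamma$. For models with dimension-free metric entropy and asymptotically Gaussian outputs, we prove that every learning algorithm obeys the Marchenko--Pastur trade-off of isotropic ridge regression. In particular, if the algorithm interpolates, then a small component of the label noise is amplified in the predictions by a factor of at least $1/(\gamma-1)$. Bounds of this kind were known for features fixed independently of the data. Here the features are learned, the algorithm may be discontinuous, and the Fisher information may be singular or undefined. The result covers fully connected networks of any fixed depth with bounded spectral norms and no dominant neuron, arbitrarily far from a given initialization within that class. Parallel deep networks attain the bound as the noise tends to zero. The total risk of a nonlinear interpolator need not have a peak, but our theorem shows that its noise sensitivity must. The proof replaces the tangent space of the model by the averaged Jacobian of a Bayesian denoiser.
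\end{abstract}

\maketitle

\section{Introduction}

We study regression with a nonlinear model $\mG=\{g_\theta\}$ that has $p$ parameters. A learning algorithm receives $n$ pairs $(x_i,y_i)$ with $y_i=f^*(x_i)+\sigma\xi_i$ and returns $\hat g\in\mG$. Suppose first that $\mG$ is an isotropic linear model and $\hat g$ is the ridgeless least squares fit. As $p/n\to\gamma$, the variance of $\hat g$ per unit of noise variance then converges to
\begin{equation}\label{eq:D}
\DD(\gamma):=\frac{\min\{\gamma,1\}}{|\gamma-1|};
\end{equation}
see \cite{hastie}. The pole at $\gamma=1$ is the \emph{double descent} peak. We ask what remains of \eqref{eq:D} when $\mG$ is a deep network, all layers are trained, and the algorithm is arbitrary.

The peak has been observed in trained networks \cite{belkin,spigler,nakkiran}, and experiments attribute it to the variance \cite{yang}. Its theory is well developed for \emph{linear-in-feature} models. Exact curves are known for linear and random feature regression \cite{hastie,mei}. Holzm\"uller \cite{holz}, building on \cite{mourtada,muthu}, proved that \eqref{eq:D} is a lower bound for ridgeless regression with any nondegenerate feature map that is independent of the data. Ghosh and Belkin \cite{ghosh} derived trade-offs between training and test error for all algorithms that output a linear predictor in such features.

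Nakada and Imaizumi \cite{ni} proposed that the same curve governs nonlinear likelihood models, including parallel deep networks. They bounded the variance of a penalized maximum likelihood estimator from above by a multiple of \eqref{eq:D}. Their conditions include a uniformly positive definite Fisher matrix and asymptotically vanishing third derivatives, and they left singular models open. An upper bound, however, does not force a peak. In the other direction, Singh et al.\ \cite{singh} obtained lower bounds from influence functions, under assumptions on derivatives at the trained optimum. Seroussi and Zeitouni \cite{seroussi} evaluated Cram\'er--Rao bounds for nonlinear models. Recently, Kim \cite{kim} related the peak to the response to replaced data, by a replica calculation for convex problems and by experiments on networks.

A general lower bound faces two obstacles. First, a trained network chooses its features after seeing the sample, so it might choose them to make the design well conditioned. Second, at a singular point of the model there is no tangent space to linearize on, and an algorithm may jump between distant parameters.

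\subsection{Result Overview}
Resample a fraction $t$ of the variance of the label noise and retrain. Let $V_n(t)$ be the resulting variance of the test predictions and $T_n(t)$ that of the training residuals, both divided by $\sigma^2t$. For a linear estimator these do not depend on $t$, and $V_n$ is the usual variance term. Let $m_\gamma(\tau)$ be the positive root of
\begin{equation}\label{eq:m}
\tau m^2+(\tau+\gamma-1)m=1.
\end{equation}
This is the Stieltjes transform at $-\tau$ of the Marchenko--Pastur law for an $n\times n$ Gram matrix.

\begin{informal}[informal statement of Theorem \ref{thm:main} and Corollary \ref{cor:dd}]
Suppose that the model has metric dimension $p$ and that its output at a random input is asymptotically Gaussian. Then every learning algorithm satisfies
\[
\lim_{t\to0}\ \liminf_{n,p\to\infty,\ p/n\to\gamma}\ \Big\{V_n(t)+\frac{T_n(t)}{\tau}\Big\}\ \ge\ m_\gamma(\tau)\qquad\text{for all }\tau>0 .
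\]
If $\gamma\ge1$ and the training error tends to zero, then $\lim_{t\to0}\liminf_n V_n(t)\ge 1/(\gamma-1)$.
\end{informal}

We point out four features of this result.
(i) It assumes nothing about the algorithm. It covers stochastic gradient descent, global minimizers of nonconvex penalized likelihoods, and posterior sampling, provided that the output lies in the model.
(ii) It assumes no differentiability, identifiability or near-linearity of the model.
(iii) The limit in $n$ is taken first, so the instability is visible under perturbations whose size does not depend on $n$.
(iv) The constant is optimal for deep networks as well (Theorem \ref{thm:attain}).

We verify the assumptions for smooth fully connected networks of any fixed depth without a dominant neuron, and for parallel networks with bounded Lipschitz branches, including ReLU branches. To our knowledge, no algorithm-independent lower bound that diverges at $p=n$ was known for these models. The theorem concerns the variance under a small component of the noise. The analogous statement for the total risk is false (Example \ref{ex:bp}).

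\subsection{Technical Point}
We show that every stable algorithm is locally a linear-in-feature method with about $p$ features, and that these features carry only $O(n)$ nats of information about the inputs. A sample can avoid the Marchenko--Pastur bound only with probability smaller than $e^{-cn}$ for every $c$. Hence $O(n)$ nats are not enough to avoid it.

To construct the features, we add white noise to the trained function and denoise it by a posterior mean that does not see the training data. The averaged Jacobian of this denoiser replaces the projection onto the tangent space. Its squared Hilbert--Schmidt norm is at most about $p$ at a suitable noise level, even in a singular model.

Several ingredients have precedents. Denoisers are known to reflect the local geometry of a distribution \cite{alain}, and the link between dimension and denoising error is due to Wu and Verd\'u \cite{wu}. Our choice of scale is in the spirit of quantitative differentiation \cite{dorronsoro}, and we use Maurey's sampling argument \cite{pisier}. Concentration of quadratic forms is the standard route to the Marchenko--Pastur law \cite{baizhou}. Our duality step is a robust version of the Lagrangian argument of \cite{ghosh}. Bubeck and Sellke \cite{bubeck} also compare entropy with concentration to obtain an algorithm-independent law, for robustness to the input.

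\subsection{Notation}
For the input law $P$, let $H=L^2(P)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. We write $\|\cdot\|_{L^q}$ for moment norms and $|\cdot|$ for the Euclidean norm. The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_{\tr}$. A contraction is an operator of norm at most one. Mutual information is denoted by $I(\cdot\,;\cdot)$. White noise $Z$ on $H$ has independent $N(0,1)$ coordinates in a fixed orthonormal basis. For Wiener chaos and hypercontractivity we refer to \cite{janson}. Constants $C$ do not depend on $n$ and may change between lines.

\section{Problem Setting and Basic Decomposition}

\subsection{Problem Setting: Arbitrary Estimators}
For each $n$, let $P$ be a probability measure on a standard Borel space $\mathcal X$, and let $\mG=\{g_\theta:\theta\in\Theta\}$. Here $\Theta$ is a Borel subset of a Euclidean space, and $g_\theta(x)\in\R$ is measurable in $x$ and continuous in $\theta$. The inputs $X=(x_1,\dots,x_n)$ are i.i.d.\ from $P$. The labels are
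\[
y_i=f^*(x_i)+\sigma\xi_i,\qquad \xi\sim N(0,I_n),
\]
where $\sigma>0$ is fixed and $f^*\in H$ need not belong to $\mG$. Let $\omega$ consist of $X$ and any other randomness, such as the seed of the algorithm, and assume that $\omega$ is independent of $\xi$. An \emph{estimator} is $\hat g=g_{\hat\theta}$ for any measurable $\hat\theta(\omega,\xi)\in\Theta$. Its residual vector is $\hat r=(y_i-\hat g(x_i))_{i\le n}$, and its \emph{training error} is $\E|\hat r|^2/n$.

For $t\in(0,1]$, write $\xi=\sqrt{1-t}\,\zeta+\sqrt t\,\zeta'$ with independent standard Gaussian vectors $\zeta,\zeta'$. Let $\mF_t$ be generated by $(\omega,\zeta)$. We define
\[
V_n(t):=\frac{\E\|\hat g-\E[\hat g\mid\mF_t]\|^2}{\sigma^2t},\qquad
T_n(t):=\frac{\E|\hat r-\E[\hat r\mid\mF_t]|^2}{\sigma^2t\,n}.
\]
Thus $\sigma^2V_n(1)$ is the \emph{ordinary variance} in the bias--variance decomposition. Note that $\sigma^2tT_n(t)$ is at most the training error.

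\subsection{Decomposition of the Variance}
Given $\omega$, expand $\hat g=\sum_{l\ge0}\hat g_l$ into Wiener chaoses in $\xi$, and set $v_l=\E\|\hat g_l\|^2$. The part of $\hat g_l$ that has degree $i$ in $\zeta'$ carries the fraction $\binom li t^i(1-t)^{l-i}$ of $v_l$. Therefore
\begin{equation}\label{eq:chaos}
\sigma^2V_n(t)=\sum_{l\ge1}v_l\,\frac{1-(1-t)^l}{t}.
\end{equation}
The same expansion applies to $\hat r$. Hence $V_n$ and $T_n$ are nonincreasing in $t$.

\section{Assumption and Main Result}

\subsection{Assumption}
The first assumption says that the model has $p$ parameters in the metric sense.

\begin{assumption}[Metric dimension]\label{as:dim}
There are constants $B,a\ge1$, independent of $n$, such that:
\begin{enumerate}
\item[(i)] $\|g\|_{L^q}\le B\sqrt q$ for all $g\in\mG$ and $q\ge2$;
\item[(ii)] for every $\eta\in(0,1]$, $\mG$ contains an $\eta$-net with at most $(B/\eta)^p$ elements for the norm $\|f\|_\star:=\sup_{q\ge2}(q/2)^{-a}\|f\|_{L^q}$.
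\end{enumerate}
\end{assumption}
By the volume argument, (ii) holds if $\Theta$ is bounded in some norm on $\R^p$ and $\theta\mapsto g_\theta$ is Lipschitz, with constants independent of $n$. One may use any $p$ for which (ii) holds. For a redundant or sparse model this can be much smaller than the number of weights.

\begin{assumption}[Gaussian outputs]\label{as:gauss}
Let $x\sim P$. Uniformly over $f=\sum_{i=1}^4c_ig_i$ with $g_i\in\mG$ and $|c_i|\le1$, the bounded Lipschitz distance between the law of $f(x)$ and $N(\E f,\Var f)$ tends to zero.
\end{assumption}
This is a pointwise normality condition of the type used in \cite{saeed}. It involves one random input and fixed parameters, and says nothing about training. In view of Assumption \ref{as:dim}(i), the approximation extends to continuous test functions bounded by $Ce^{C|z|^{3/2}}$.

\subsection{Main Statement}

\begin{theorem}[Universal variance trade-off]\label{thm:main}
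Suppose that Assumptions \ref{as:dim} and \ref{as:gauss} hold and $\limsup_n p/n\le\gamma\in(0,\infty)$. For all $\tau,\delta>0$ there is $t_*\in(0,1]$, depending only on $(\gamma,\sigma,\tau,\delta,B,a)$, such that every sequence of estimators satisfies
\[
\liminf_{n\to\infty}\ \inf_{0<t\le t_*}\Big\{V_n(t)+\frac{T_n(t)}\tau\Big\}\ \ge\ m_\gamma(\tau)-\delta .
\]
\end{theorem}

The function $m_\gamma(\tau)-(1-\gamma)/\tau$ is the extended Stieltjes transform of \cite{ni} for an identity Fisher matrix. There it appears in an upper bound for one estimator. Here it gives a lower bound for all estimators.

The corollaries below are stated under the assumptions of Theorem \ref{thm:main}. Set $V_*=\sup_t\liminf_nV_n(t)$, $T_*=\sup_t\limsup_nT_n(t)$ and $\DD(1)=\infty$.

\begin{corollary}[Double descent]\label{cor:dd}
If $T_*\le(1-\gamma)_+$, then $V_*\ge\DD(\gamma)$. For $\gamma\ge1$, the condition holds whenever the training error tends to zero.
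\end{corollary}
The value $(1-\gamma)_+$ is that of ridgeless linear regression. The peak does not require exact interpolation.

\begin{corollary}[Approximate interpolation]\label{cor:approx}
For every $c<\infty$ there are $\eta,t>0$, depending only on $(c,\sigma,B,a)$, with the following property. If $\gamma\le1+\eta$ and the training error is eventually at most $\eta$, then $\liminf_nV_n(t)\ge c$.
\end{corollary}

We next state consequences for the risk and the ordinary variance. Let $\bar l_n=\sum_{l\ge1}lv_l/\sum_{l\ge1}v_l$ be the mean degree of the estimator as a function of the labels.

\begin{corollary}[Risk and ordinary variance]\label{cor:risk}
Let $\gamma\ge1$ and suppose that the training error tends to zero.
\begin{enumerate}
\item[(i)] $\liminf_n\ \bar l_n\,\E\|\hat g-f^*\|^2\ge\sigma^2\DD(\gamma)$.
\item[(ii)] Suppose that $P$ has no atoms and that the algorithm uses only the data and an independent seed. For each $c<\DD(\gamma)$ there are a noise level $\sigma'>0$, independent of $n$, and regression functions $f_n$ for which its ordinary variance is at least $c\sigma'^2$ for all large $n$.
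\end{enumerate}
\end{corollary}

\subsection{Proof Outline of Theorem \ref{thm:main}}
Rescaling $\mG$ only changes $B$, so we take $\sigma=1$. Define the linear responses $A:\R^n\to H$ and $S\in\R^{n\times n}$ by
\[
Au=\sqrt{n/t}\ \E[\hat g\,\langle\zeta',u\rangle\mid\mF_t],\qquad
S_{ij}=t^{-1/2}\,\E[\hat g(x_i)\zeta'_j\mid\mF_t].
\]
Bessel's inequality gives
\begin{equation}\label{eq:bessel}
nV_n(t)\ge\E\|A\|_\HS^2,\qquad nT_n(t)\ge\E\|I-S\|_\HS^2 .
\end{equation}
A feature map $\phi:\mathcal X\to H$ defines operators $K:H\to H$ and $\Phi:H\to\R^n$ by
\[
(Kv)(x)=\langle\phi(x),v\rangle,\qquad(\Phi v)_i=n^{-1/2}\langle\phi(x_i),v\rangle .
\]
In a linear model we can take $K$ to be the projection onto the model. Then $\Phi$ is the whitened design, $\|K\|_\HS^2=p$, $KA=A$ and $S=\Phi A$. The next proposition recovers this structure in a nonlinear model. From here on, $C$ depends only on $(\gamma,\tau,B,a)$, and $C_\eps$ may also depend on $\eps$.

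\begin{proposition}[Linearization]\label{prop:lin}
For each $\eps\in(0,1/4)$ there are $t_*>0$, depending only on $(\gamma,\tau,\eps,B,a)$, and $\beta_n\to0$ such that the following holds for large $n$. If an estimator has $V_n(t_*)\le1/\tau$, then there are $t\in[t_*,1]$ and a feature map $\phi$, determined by a random element $\mathbf U$, such that:
\begin{enumerate}
\item[(a)] $I(X;\mathbf U)\le C_\eps n$;
\item[(b)] $\E\|K\|_\HS^2\le(\gamma+C\eps)n$;
\item[(c)] for some random operator $\bar\Phi:H\to\R^n$,
\[
\E\|(I-K)A\|_{\tr}+\E\|S-\bar\Phi A\|_{\tr}+\E\|\bar\Phi-\Phi\|_{\tr}\le C\eps^3n;
\]
\item[(d)] for every value of $\mathbf U$ and every contraction $Q$ on $H$ with $\|KQ^*\|_\op^2\le2$,
\[
P\big(\{x:\|Q\phi(x)\|^2>\|KQ^*\|_\HS^2+\eps n\}\big)\le\beta_n .
\]
\end{enumerate}
\end{proposition}

By (c) and duality, the quantities in \eqref{eq:bessel} are bounded below in terms of the resolvent of a Gram matrix of features. For inputs independent of $\mathbf U$, (b) and (d) show that the normalized trace of this resolvent is at least about $m_\gamma(\tau)$, except with superexponentially small probability. Property (a) transfers that conclusion to the actual training inputs. Full proofs are in Appendices \ref{app:lin} and \ref{app:main}.

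\section{Asymptotic Variances of Specific Models}

\subsection{Fully Connected Deep Networks}
Let $x\sim N(0,I_d)$ and fix a depth $L$. With $h_0=x$, define
\[
z_\ell=W_\ell(h_{\ell-1}-\E h_{\ell-1})+\mu_\ell,\qquad h_\ell=\varphi(z_\ell),\qquad g_\theta=z_{L+1}\in\R .
\]
This is the usual multilayer perceptron, with its biases parameterized by the mean preactivations $\mu_\ell$. The widths are arbitrary, and $p$ counts all weights and biases. Fix $c\ge1$ and assume $\|\varphi^{(r)}\|_\infty\le(cr)^{cr}$ for all $r\ge1$. This holds with a suitable $c$ for tanh, sigmoid, softplus and GELU. Put $\|\theta\|=\max_\ell\max\{\|W_\ell\|_\op,\|\mu_\ell\|_\infty\}$, and let $b_\ell(x)=\partial g_\theta/\partial h_\ell$ be the backpropagated gradient. Given any sequence $\kappa_n\to0$, let
\[
\Theta=\big\{\theta:\ \|\theta\|\le c,\ \ \E\|b_\ell(x)\|_\infty\le\kappa_n\text{ for }1\le\ell\le L\big\}.
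\]

\begin{proposition}\label{prop:dense}
This model satisfies Assumptions \ref{as:dim} and \ref{as:gauss}.
\end{proposition}

The second constraint says that no single neuron has a macroscopic effect on the output. It does not tie the weights to an initialization. For $L=1$ it only asks that the entries of the output layer be small. It holds automatically for a parallel network with a shared input, in which $W_2,\dots,W_L$ are block diagonal with $M$ blocks and each block of $W_{L+1}$ has norm $O(M^{-1/2})$. Here $M$ may diverge arbitrarily slowly.

\subsection{Parallel Networks and Ensembles with Lipschitz Branches}\label{sec:par}
Let $x=(x^1,\dots,x^M)$ have independent blocks with arbitrary laws, where $M\to\infty$. Let $\theta_m$ range over the ball of radius $c$ in a normed space of dimension $p_m$. Suppose that each branch $u_m(\theta_m;x^m)$ is bounded by $c$ and is $c$-Lipschitz in $\theta_m$. Define
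\[
g_\theta(x)=\frac1{\sqrt M}\sum_{m=1}^M\bar u_m(\theta_m;x^m),\qquad \bar u_m:=u_m-\E u_m .
\]
For bounded blocks, this includes ReLU and residual branches of any fixed depth with bounded spectral norms and biases.

\begin{proposition}\label{prop:par}
This model satisfies Assumptions \ref{as:dim} and \ref{as:gauss} with $p=\sum_mp_m$.
\end{proposition}

\subsection{Attainment of the Bound}
In Section \ref{sec:par}, let the blocks be i.i.d.\ with a fixed law and let all branches equal a fixed $u$. Assume that $u$ has bounded first and second derivatives in its parameter. Fix a compact set of interior parameters on which the Fisher matrix $\E[\nabla\bar u\nabla\bar u^\top]$ is nonsingular, and let all blocks of $\theta^0$ lie in this set.

\begin{theorem}[Sharpness]\label{thm:attain}
Let $p/n\to\gamma$, $\tau>0$ and $\|f^*-g_{\theta^0}\|\le\sigma\le1$. Write $m=m_\gamma(\tau)$ and $m'=\partial_\tau m_\gamma(\tau)$. There is an estimator, computed from the data and $\theta^0$, such that
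\[
\limsup_n\ \sup_t\big\{|V_n(t)-(m+\tau m')|+|T_n(t)+\tau^2m'|\big\}\le C'\sigma ,
\]
where $C'$ does not depend on $\sigma$.
\end{theorem}
Thus $V_n+T_n/\tau$ is asymptotically within $O(\sigma)$ of the lower bound. As $\tau\to0$, the pair $(m+\tau m',-\tau^2m')$ tends to $(\DD(\gamma),(1-\gamma)_+)$. In the small-noise limit, the optimal trade-off of these deep networks is therefore exactly that of linear regression.

\section{Discussion}

One might hope to take $t=1$ in Theorem \ref{thm:main} and so obtain a peak in the total risk. This is impossible. The reason is minimum $\ell_1$-norm interpolation, whose risk is analyzed in detail in \cite{liwei}.

\begin{example}\label{ex:bp}
Let $x\sim N(0,I_{2n})$, $f^*=0$ and $\sigma=1$. Let $\mG$ consist of the linear functions whose coefficient vector has norm at most $c$ and at most $n$ nonzero entries. Both assumptions hold with $p=n$. Let $\hat\beta_1$ and $\hat\beta_2$ be the interpolators of minimum $\ell_1$ and $\ell_2$ norm. The first has at most $n$ nonzero entries. With probability tending to one, $|\hat\beta_2|\le C$, and Kashin's inequality $|v|\le Cn^{-1/2}\|v\|_1$ holds on the kernel of the design \cite{kashin}. On this event
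\[
|\hat\beta_1-\hat\beta_2|\le2Cn^{-1/2}\|\hat\beta_2\|_1\le C' .
\]
Take $c$ large and output $\hat\beta_1$ if it lies in the model, and $0$ otherwise. The training error tends to zero and the risk is bounded, although $\gamma=1$.
\end{example}

Selecting features can therefore remove the peak from the risk. Corollary \ref{cor:risk}(i) gives the price: the product of the risk and the mean degree still lies above the linear curve. An interpolator at $p=n$ either has diverging risk or depends on the labels through chaoses of diverging order.

\section{Conclusion and Future Research}

We proved that the variance curve of linear regression is a sharp lower bound for the noise sensitivity of all learning algorithms in a class of nonlinear models that contains fully trained deep networks. No condition on the Fisher information is needed. We do not show that any particular algorithm reaches interpolation, and our $t_*$ is very small. Two questions remain open. The first is whether a peak, possibly with another constant, persists for networks with dominant neurons. The second is whether the same law holds when whole samples are replaced, which would include discrete labels.

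\appendix

\section{Proof of Proposition \ref{prop:lin}}\label{app:lin}

Throughout, $\sigma=1$ and $n$ is so large that $p\le\gamma_1n$, where $\gamma_1=\gamma+\eps$. Let $\mN_l$ be the $2^{-l}$-net of Assumption \ref{as:dim}, and let $\pi_lg$ be a nearest point to $g$ in it.

\subsection{Training and Test Norms}
Define
\[
\|f\|_n=\Big(\frac1n\sum_{i=1}^n|f(x_i)|^{3/2}\Big)^{2/3},\qquad
\Gamma_j=\sup_{g,g'\in\mG}\frac{\|g-g'\|_n}{\|g-g'\|+2^{-j}} .
\]

\begin{lemma}\label{lem:norm}
For each fixed $j\ge1$, $\limsup_n\|\Gamma_j\|_{L^6}\le C\sqrt j$. Also $\limsup_n\E\sup_{g\in\mG}\|g\|_n^6\le C$.
\end{lemma}

\begin{proof}
Consider at most $e^{Cnl}$ functions, each with $\E e^{u|f|^{3/2}}\le e^{Cl}$. Then $\E\exp(nu\max_f\|f\|_n^{3/2})\le e^{2Cnl}$. Jensen's inequality with exponent $1/(nl)$ yields
\begin{equation}\label{eq:max}
\big\|\max\nolimits_f\|f\|_n\big\|_{L^6}\le C(l/u)^{2/3}.
\end{equation}
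We apply this in two ways.

First fix $l$, and let $f=(g-g')/(\|g-g'\|+2^{-l})$ with $g,g'\in\mN_l\cup\mN_{l+1}$. A Gaussian variable $z$ with $\E z^2\le1$ has $\E e^{u|z|^{3/2}}\le Ce^{Cu^4}$. By Assumption \ref{as:gauss}, we may take $u=l^{1/4}$ for large $n$. The bound in \eqref{eq:max} is then $C\sqrt l$.

Second, for all $l$, a link $f=\pi_{l+1}g-\pi_lg$ satisfies
\[
\|f\|_{L^q}\le\min\{2B\sqrt q,\,2^{1-l}q^a\}\le C2^{-\alpha l}q^{2/3},\qquad \alpha=1/(6a-3).
\]
So we may take $u=2^{3\alpha l/2}/C$, and the bound is $Cl^{2/3}2^{-\alpha l}$.

Write $g-\pi_jg$ as the sum of the links with $l\ge j$. This identity holds almost surely at the sample points for a countable dense set of parameters, which suffices by continuity. Use the first bound for $l<l_1$ and the second for $l\ge l_1$. Let $n\to\infty$ and then $l_1\to\infty$. We obtain $\limsup_n\|\sup_g\|g-\pi_jg\|_n\|_{L^6}\le C\sqrt j\,2^{-j}$. The first bound, applied to $\pi_jg-\pi_jg'$, completes the estimate of $\Gamma_j$. For the last claim, take $j=1$, fix $g'$, and use Assumption \ref{as:dim}(i).
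\end{proof}

\subsection{Choice of Scale}
For a square integrable random element $f$ of $H$, let $I_f(s)=I(f;\sqrt sf+Z)$. Let $\mmse_f(s)$ be the mean squared error of the posterior mean in this channel. We use $I_f'=\mmse_f/2$ \cite{gsv,zakai} and its consequence $I_f(s)\le s\E\|f\|^2/2$. An observation of $f$ at level $s$ can be formed by adding observations of $f'$ and $f-f'$ at level $2s$ with independent noises. Hence
\begin{equation}\label{eq:info}
I_f(s)\le I_{f'}(2s)+s\,\E\|f-f'\|^2 .
\end{equation}
Set $w=\lceil1/\eps\rceil+1$, $s_j=4^jn$ and $t_j=\eps^{-6}j4^{-j}$. For a given $t$, the part of $\hat g$ that is affine in $\zeta'$ is
\[
\check g=\E[\hat g\mid\mF_t]+\sqrt{t/n}\,A\zeta'.
\]

\begin{lemma}\label{lem:scale}
There is $J=J(\gamma,\tau,\eps,B)$ with $t_J\le1$ and the following property. If $V_n(t_J)\le1/\tau$, then there are $j\le J$ with $t=t_j\le1$ and $s\in[s_j,s_{j+w}]$ such that $h=\E[\hat g\mid\sqrt s\,\check g+Z]$ satisfies
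\begin{equation}\label{eq:mmse}
s\,\E\|h-\hat g\|^2\le(\gamma+C\eps)n .
\end{equation}
\end{lemma}

\begin{proof}
Let $J_0\ge1$ be the first index with $t_{J_0}\le1$. Sums over $j$ run from $J_0$ to $J$. Let $\nu_j=\E\|\hat g-\check g\|^2$ for $t=t_j$. The binomial formula preceding \eqref{eq:chaos} gives $\nu_j\le\sum_lv_l\min\{1,l^2t_j^2\}$. Since $t_j/t_{j+1}\ge2$,
\[
\sum_j\frac{\nu_j}{t_j}\le4\sum_lv_l\min\{l,1/t_J\}\le8V_n(t_J)\le\frac8\tau .
\]
Thus $e_j:=s_{j+w}\nu_j/n=4^w\eps^{-6}j\,\nu_j/t_j$ satisfies $\sum_je_j/j\le C_\eps$.

Conditioning on $\pi_j\hat g$ shows that $I_{\hat g}(s_j)\le\log|\mN_j|+n/2\le n(\gamma_1j\log2+C)$. Put $d_j=(I_{\hat g}(s_{j+w})-I_{\hat g}(s_j))/n\ge0$. By telescoping, the sum of $d_j$ up to index $i$ is at most $\gamma_1w\,i\log2+C_\eps$. Summation by parts now gives
\[
\sum_j\frac{d_j+\eps^{-3}e_j}{j}\le\gamma_1w\log2\sum_j\frac1j+C_\eps .
\]
The harmonic series diverges. So for large $J$, some $j$ has $d_j+\eps^{-3}e_j\le\gamma_1w\log2+1$. In particular $e_j\le C\eps^2$. For this $j$, two uses of \eqref{eq:info} give
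\[
\frac12\int_{2s_j}^{s_{j+w}/2}s\,\mmse_{\check g}(s)\,\frac{ds}s
=I_{\check g}(s_{j+w}/2)-I_{\check g}(2s_j)\le n(d_j+e_j).
\]
The integral of $ds/(2s)$ over this interval is $(w-1)\log2$. Hence some $s$ in it has $s\,\mmse_{\check g}(s)\le(\gamma+C\eps)n$. Finally, $h$ estimates $\hat g$ at least as well as the posterior mean of $\check g$ does. So $(s\E\|h-\hat g\|^2)^{1/2}\le(s\,\mmse_{\check g}(s))^{1/2}+(ne_j)^{1/2}$.
\end{proof}

We set $t_*=t_J$ and fix $j,t,s$ as in the lemma. They may depend on $n$, but $j\le J$, so Lemma \ref{lem:norm} applies uniformly.

\subsection{Construction of the Features}
With independent white noises $Z_1,Z_2$, write the observation of Lemma \ref{lem:scale} as
\[
Y=U+\sqrt{1-\eps}\,Z_2,\qquad U=\sqrt s\,\check g+\sqrt\eps\,Z_1 .
\]
Let $\mu_Y$ be a regular conditional law of $\hat\theta$ given $Y$ alone, so that $h_Y(x)=\int g_\theta(x)\,\mu_Y(d\theta)$. By Lemma \ref{lem:norm}, $\sup_g|g(x)|<\infty$ for almost every $x$. We may therefore define
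\[
\phi_U(x)=\sqrt{s/(1-\eps)}\ \E_{Z_2}[h_Y(x)Z_2]\in H .
\]
Let $\mathbf U=(U_1,\dots,U_k)$ consist of conditionally independent copies of $U$ given $\mF_t$, where $k=\lceil\eps^{-9}8^{J+w}\rceil$. Put
\[
\phi=\frac1k\sum_{i=1}^k\phi_{U_i},\qquad\bar\phi=\E[\phi_U\mid\mF_t].
\]
Let $K_U$ be the operator associated with $\phi_U$, and let $\bar K,\bar\Phi$ be those associated with $\bar\phi$.

\begin{proof}[Proof of (a) and (b)]
Each $U_i$ is a Gaussian observation of a copy of $\check g$ at level $s/\eps$, and $\E\|\check g\|^2\le2B^2$. So $I(X;\mathbf U)\le ksB^2/\eps\le C_\eps n$. Since $(\hat g,U)$ is independent of $Z_2$, Bessel's inequality gives
\[
\E\|K_U\|_\HS^2\le\frac{s}{1-\eps}\,\E\|h-\hat g\|^2\le(\gamma+C\eps)n .
\]
Property (b) follows by convexity.
\end{proof}

\begin{proof}[Proof of (c)]
Given $\mF_t$, the centered Gaussian vector $\zeta'-\sqrt{st/((1-\eps)n)}\,A^*Z_2$ is uncorrelated with $Y$, hence independent of it. Therefore
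\begin{equation}\label{eq:stein}
\E[h_Y(x)\zeta'\mid\mF_t]=\sqrt{t/n}\,A^*\bar\phi(x).
\end{equation}
This identity also holds at the points $x_i$, which are $\mF_t$-measurable.

By \eqref{eq:stein}, $(\bar K-I)Au=\sqrt{n/t}\,\E[(h-\hat g)\langle\zeta',u\rangle\mid\mF_t]$. By \eqref{eq:mmse}, $\E\|h-\hat g\|^2\le C4^{-j}\le C\eps^6t$. Hence $\E\|(\bar K-I)A\|_\HS^2\le C\eps^6n$. Moreover, $\E\|K-\bar K\|_\HS^2\le Cn/k$ and $\E\|A\|_\HS^2\le n/\tau$. It follows that
\[
\E\|(I-K)A\|_{\tr}\le\sqrt n\,\E\|(I-\bar K)A\|_\HS+\E\big[\|K-\bar K\|_\HS\|A\|_\HS\big]\le C\eps^3n .
\]

For the other two terms, we bound the trace norm by the sum of the norms of the rows. We also use that the vector of first-chaos coefficients of a scalar variable $F$ has norm at most $C\|F\|_{L^{3/2}}$, by H\"older's inequality.

By \eqref{eq:stein}, the $i$th row of $\bar\Phi A-S$ is $t^{-1/2}\E[(h-\hat g)(x_i)\zeta'\mid\mF_t]$. Thus
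\[
\E\|\bar\Phi A-S\|_{\tr}\le Cn\,t^{-1/2}\big(\E\|h-\hat g\|_n^{3/2}\big)^{2/3}.
\]
We have $\|h-\hat g\|_n\le\Gamma_j(\Delta+2^{-j})$, where $\Delta=\int\|g_\theta-\hat g\|\,\mu_Y(d\theta)$ and $\E\Delta^2\le2\E\|h-\hat g\|^2\le C4^{-j}$. H\"older's inequality and Lemma \ref{lem:norm} bound the right-hand side by $Cn\,t^{-1/2}\sqrt j\,2^{-j}=C\eps^3n$.

Finally, symmetrization gives $\E\|\phi(x_i)-\bar\phi(x_i)\|^{3/2}\le Ck^{-1/2}\E\|\phi_U(x_i)\|^{3/2}$. Also $\|\phi_U(x_i)\|^{3/2}\le Cs^{3/4}\E_{Z_2}|h_Y(x_i)|^{3/2}$ and $\|h\|_n\le\sup_g\|g\|_n$. By Lemma \ref{lem:norm} and the choice of $k$,
\[
\E\|\Phi-\bar\Phi\|_{\tr}\le Cn\sqrt{s/n}\,k^{-1/3}\le C\eps^3n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of (d)]
Let $\mathcal M$ be the set of mixtures $\int g_\theta\,\mu(d\theta)$ over signed measures of total variation at most one. The form $\E f^4-3(\E f^2)^2+2(\E f)^4$ vanishes on Gaussian variables. By Assumption \ref{as:gauss}, its polarization is uniformly $o(1)$ on $\mG^4$, and by multilinearity also on $\mathcal M^4$. Hence
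\begin{equation}\label{eq:wick}
\Cov(f^2,f'^2)\le2\langle f,f'\rangle^2+o(1)\quad\text{uniformly over }f,f'\in\mathcal M .
\end{equation}
Fix $\mathbf U$, and consider the $H$-valued function of white noise
\[
F(Z)=\sqrt{\frac{s}{(1-\eps)n}}\ \frac1k\sum_{i=1}^kh_{U_i+\sqrt{1-\eps}Z}.
\]
It takes values in $C_\eps\mathcal M$, and its first chaos is $KZ/\sqrt n$. For $\rho\in(0,1)$, put
\[
F_\rho(Z)=\rho^{-1}\Big(\E_{Z'}F\big(\rho Q^*Z+(I-\rho^2Q^*Q)^{1/2}Z'\big)-\E F\Big)\in(2C_\eps/\rho)\mathcal M .
\]
The averaging over $Z'$ multiplies the norm of the $l$th chaos by at most $\rho^l$. So $F_\rho$ equals $KQ^*Z/\sqrt n$ plus higher chaoses with total mean square at most $C_\eps\rho^2$. Let $q(x)=\E_ZF_\rho(Z)(x)^2$. Then
\[
q(x)\ge\|Q\phi(x)\|^2/n,\qquad\E q\le\|KQ^*\|_\HS^2/n+C_\eps\rho^2 .
\]
The covariance operator of the first chaos has norm at most $2/n$ and trace at most $C_\eps$. Applying \eqref{eq:wick} to two independent copies of $F_\rho$ gives, for fixed $\rho$,
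\[
\Var q\le2\|\E[F_\rho\otimes F_\rho]\|_\HS^2+o(1)\le C_\eps\rho^4+o(1).
\]
These bounds are uniform in the estimator, $\mathbf U$ and $Q$. Apply Chebyshev's inequality, and let $n\to\infty$ and then $\rho\to0$.
\end{proof}

\section{Proof of Main Results}\label{app:main}

With $K$ as in Proposition \ref{prop:lin}, define
\[
D=I-K,\qquad\Omega=(I+\eps^{-3}D^*D)^{-1},\qquad\Xi=\frac1n\tr(\tau I+\Phi\Omega\Phi^*)^{-1}.
\]

\subsection{Reduction to a Resolvent}

\begin{lemma}\label{lem:dual}
We have
\[
\|A\|_\HS^2+\frac{\|I-S\|_\HS^2}\tau\ge n\Xi-C\big(\eps^{-3/2}\|DA\|_{\tr}+\|S-\bar\Phi A\|_{\tr}+\|\bar\Phi-\Phi\|_{\tr}\big).
\]
\end{lemma}

\begin{proof}
Let $N=(\tau I+\bar\Phi\Omega\bar\Phi^*)^{-1}$ and $\Psi=\Omega\bar\Phi^*N$. Then $\Psi^*\Omega^{-1}\Psi=N-\tau N^2$. This implies
\[
\|\Psi\|_\HS^2+\tau\|N\|_\HS^2\le\tr N,\qquad\eps^{-3}\|D\Psi\|_\op^2\le1/\tau .
\]
By completing squares, the left-hand side of the lemma is at least
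\[
2\langle A,\Psi\rangle_\HS-\|\Psi\|_\HS^2+2\langle I-S,N\rangle_\HS-\tau\|N\|_\HS^2 .
\]
Since $\bar\Phi^*N=\Psi+\eps^{-3}D^*D\Psi$, this is at least
\[
\tr N-2\eps^{-3}\langle DA,D\Psi\rangle_\HS-2\langle S-\bar\Phi A,N\rangle_\HS .
\]
Bound the two inner products by the duality of the trace and operator norms. Finally, the gradient of $R\mapsto\tr(\tau I+RR^*)^{-1}$ is $-2(\tau I+RR^*)^{-2}R$, which has operator norm at most $\tau^{-3/2}$. As $\Omega\preceq I$, this gives $|\tr N-n\Xi|\le\tau^{-3/2}\|\bar\Phi-\Phi\|_{\tr}$.
\end{proof}

\subsection{A Superexponential Marchenko--Pastur Bound}

\begin{lemma}\label{lem:mp}
Fix $\mathbf U$ and let $x_1,\dots,x_n$ be i.i.d.\ from $P$. Put $\gamma'=(1+C\eps)\|K\|_\HS^2/n+C\eps$ with $C$ large enough. Then, for large $n$,
\[
\mathbb P\big(\Xi<(1-\eps)\,m_{\gamma'}(\tau)\big)\le\eps^{-1}2^n(2\beta_n)^{\eps^2n}.
\]
\end{lemma}

\begin{proof}
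Let $\psi_i=\Omega^{1/2}\phi(x_i)/\sqrt n$ and $\Sigma=n\E[\psi_i\otimes\psi_i]=\Omega^{1/2}K^*K\Omega^{1/2}$. The eigenvalues of $\Sigma$ are the min--max values of $\|Kv\|^2/\langle v,\Omega^{-1}v\rangle$. For a unit vector $v$ with $\|Kv\|=u$, this quotient is at most
\[
\frac{u^2}{1+\eps^{-3}(1-u)^2}.
\]
This is always at most $1+\eps^3$, and it is at most $\eps u^2$ if $u\le1-\eps$. Let $r$ be the number of singular values of $K$ above $1-\eps$. Let $\Pi$ project onto $r$ leading eigenvectors of $\Sigma$. Then
\begin{equation}\label{eq:spec}
\|\Sigma\|_\op\le1+\eps,\qquad r\le\frac{\|K\|_\HS^2}{(1-\eps)^2},\qquad e:=\frac{\tr(\Sigma\Pi^\perp)}n\le\frac{\eps\|K\|_\HS^2}n .
\end{equation}

For $E\subset\{1,\dots,n\}$, let $Q_E=\tau(\tau I+\sum_{i\notin E}\psi_i\otimes\psi_i)^{-1}$. These positive contractions increase with $E$, and $\tr(Q_E-Q_\emptyset)\le|E|$. We also have
\begin{equation}\label{eq:schur}
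\tr(I-Q_\emptyset)=n(1-\tau\Xi),\qquad
\Xi=\frac1n\sum_{i=1}^n\frac1{\tau+\langle\psi_i,Q_{\{i\}}\psi_i\rangle},
\end{equation}
where the second identity is the Schur complement formula.

Partition the indices into blocks of size between $\eps n$ and $3\eps n$. Call an index $i$ in a block $E$ \emph{good} if
\[
\langle\psi_i,Q_E\psi_i\rangle\le\tr(Q_E\Sigma)/n+\eps\quad\text{and}\quad\|\Pi^\perp\psi_i\|^2\le e+\eps .
\]
Condition on the inputs outside $E$, and apply (d) to $Q_E^{1/2}\Omega^{1/2}$ and $\Pi^\perp\Omega^{1/2}$. The indices of $E$ are then bad independently, each with probability at most $2\beta_n$. So, outside an event of the stated probability, the set $E_0$ of all bad indices has at most $\eps n$ elements.

In that case, $I-Q_{E_0}\preceq\tau^{-1}\sum_{i\notin E_0}\psi_i\otimes\psi_i$ gives
\[
\tr((I-Q_\emptyset)\Pi^\perp)\le\eps n+n(e+\eps)/\tau .
\]
With the first identity in \eqref{eq:schur}, we get $\tr(Q_E\Pi)\le r-n(1-\tau\Xi)+Cn(e+\eps)$ for every block $E$. Moreover, $\tr(Q_E\Sigma)\le(1+\eps)\tr(Q_E\Pi)+ne$. By \eqref{eq:spec}, every good index therefore satisfies
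\[
\langle\psi_i,Q_{\{i\}}\psi_i\rangle\le\gamma'-1+\tau\Xi .
\]
The second identity in \eqref{eq:schur} yields $\Xi(\tau+\gamma'-1+\tau\Xi)\ge1-\eps$. Comparison with \eqref{eq:m} shows that $\Xi/(1-\eps)\ge m_{\gamma'}(\tau)$.
\end{proof}

\subsection{Combining the Results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Equation \eqref{eq:m} reads $\gamma=1/m-\tau m+1-\tau$. Hence $m_\gamma(\tau)$ is continuous, decreasing and convex in $\gamma\ge0$, and is at most $1/\tau$.

Fix $\eps$ and take $t_*$ from Proposition \ref{prop:lin}. By monotonicity it suffices to bound $V_n(t_*)+T_n(t_*)/\tau$. If $V_n(t_*)>1/\tau$, there is nothing to prove. Otherwise, monotonicity, \eqref{eq:bessel}, Lemma \ref{lem:dual} and (c) give
\[
V_n(t_*)+T_n(t_*)/\tau\ge\E\Xi-C\eps .
\]
Let $\mathcal E$ be the event in Lemma \ref{lem:mp}, viewed as a set of pairs $(X,\mathbf U)$. Under the product of the two marginal laws, it has probability at most $e^{-n\lambda_n}$ with $\lambda_n\to\infty$. Apply the data processing inequality to its indicator, as in \cite{bassily}. Under the joint law, (a) then gives
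\[
\mathbb P(\mathcal E)\le\frac{I(X;\mathbf U)+\log2}{n\lambda_n}\to0 .
\]
By Jensen's inequality and (b),
\[
\E\Xi\ge(1-\eps)\,\E m_{\gamma'}(\tau)-o(1)\ge(1-\eps)\,m_{\gamma+C\eps}(\tau)-o(1).
\]
Since $C$ does not depend on $\eps$, a small enough $\eps$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:dd} and \ref{cor:approx}]
The theorem gives $V_*\ge m_\gamma(\tau)-T_*/\tau$. Let $\tau\to0$. For $\gamma\ge1$, $m_\gamma(\tau)\to\DD(\gamma)$. For $\gamma<1$, $\tau m_\gamma(\tau)\to1-\gamma$, and \eqref{eq:m} gives $m_\gamma(\tau)-(1-\gamma)/\tau=1/(\tau m_\gamma(\tau))-1\to\DD(\gamma)$. A vanishing training error implies $T_*=0$.

For Corollary \ref{cor:approx}, choose $\gamma_0>1$ and $\tau$ with $m_{\gamma_0}(\tau)\ge c+2$. Apply the theorem with $\gamma_0$ and $\delta=1$. Take $t=t_*$ and $\eta=\min\{\gamma_0-1,\tau\sigma^2t_*\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
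Part (i) follows from Corollary \ref{cor:dd}, since $\sigma^2V_n(t)\le\sum_llv_l$ and $\sum_{l\ge1}v_l\le\E\|\hat g-f^*\|^2$.

For (ii), choose $t$ with $\liminf_nV_n(t)>c$ and set $\sigma'=\sigma\sqrt t$. Partition $\mathcal X$ into $n^3$ cells of equal probability. On each cell, add an independent $N(0,\sigma^2(1-t))$ constant to $f^*$. With probability at least $1-1/n$ the inputs lie in distinct cells, and these constants then play the role of $\sigma\sqrt{1-t}\,\zeta$. Since $\mG$ is bounded in $H$, the ordinary variance at noise level $\sigma'$, averaged over the constants, is $\sigma'^2V_n(t)+O(1/n)$. Some realization is at least this average.
\end{proof}

\section{Proofs for Applications}

In this appendix, constants may depend on the fixed parameters of the model.

\begin{proof}[Proof of Proposition \ref{prop:dense}]
Steps (i)--(iii) hold on the whole ball $\|\theta\|\le c$. There $g_\theta$ is $C$-Lipschitz in $x$ and $|\E g_\theta|\le c$, which gives Assumption \ref{as:dim}(i). We write $\circ$ for the coordinatewise product.

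\textbf{Step (i). Derivatives in $x$.} For a vector-valued map $z$ and $r\ge1$, let $N_r(z)=\sup_x\sup_{|v|\le1}\|\nabla^r\langle v,z\rangle(x)\|_\HS$. By the Fa\`a di Bruno formula, $\nabla^r\langle v,\varphi(z)\rangle$ is a sum over partitions $\pi$ of $\{1,\dots,r\}$. The term for $\pi$ is the image of $\sum_iv_i\varphi^{(|\pi|)}(z_i)e_i^{\otimes|\pi|}$ under the tensor product of the maps $e_i\mapsto\nabla^{|E|}z_i$, $E\in\pi$. Hence
\[
N_r(\varphi(z))\le\sum_\pi\|\varphi^{(|\pi|)}\|_\infty\prod_{E\in\pi}N_{|E|}(z),
\]
and likewise for $\varphi'$. There are at most $r^r$ partitions. By induction on $\ell$, both $N_r(z_\ell)$ and $N_r(\varphi'(z_\ell))$ are at most $(Cr)^{Cr}$. Now $b_L=W_{L+1}^\top$ and $b_{\ell-1}=W_\ell^\top(\varphi'(z_\ell)\circ b_\ell)$. The Leibniz rule in each coordinate and backward induction give
\begin{equation}\label{eq:b}
|b_\ell|\le C,\qquad\|\nabla^rb_\ell\|_\HS\le(Cr)^{Cr}.
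\end{equation}

\textbf{Step (ii). A product bound.} Let $b=b_\ell$. Suppose that the coordinates of a vector $u(x)$ satisfy $\|u_i\|_{L^q}\le(Cq)^\alpha$ for all $q\ge2$. We claim that $\E|b\circ u|^{2q}\le(Cq)^{Cq}$ for all integers $q\ge1$, where $C$ now also depends on $\alpha$.

By Jensen's inequality, $\E|b\circ u|^{2q}\le C^q\sum_i\|b_iu_i^q\|^2$. Let $b_{i,l}$ be the $l$th chaos of the coordinate $b_i$. Hypercontractivity gives $\|b_{i,l}\|_{L^{2+2/(l+1)}}\le e\|b_{i,l}\|$. By H\"older's inequality, $\|b_{i,l}u_i^q\|\le e(Cq(l+2))^{\alpha q}\|b_{i,l}\|$. With $r=\lceil2\alpha q\rceil+2$, the Cauchy--Schwarz inequality yields
\[
\|b_iu_i^q\|^2\le(Cq)^{Cq}\sum_l(l+2)^r\|b_{i,l}\|^2\le(Cq)^{Cq}(Cr)^r\big(\|b_i\|^2+\E\|\nabla^rb_i\|_\HS^2\big).
\]
The last step uses $\E\|\nabla^rb_i\|_\HS^2=\sum_ll(l-1)\cdots(l-r+1)\|b_{i,l}\|^2$. Summing over $i$ and using \eqref{eq:b} proves the claim.

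\textbf{Step (iii). Lipschitz dependence on $\theta$.} Let a dot denote the derivative in a direction of norm at most one. We show by induction on $L$ that $\|\dot g\|_{L^q}\le(Cq)^a$ for some $a$. This is clear for $L=0$. Each coordinate of $z_\ell$ with $\ell\le L$ is a shallower network of the same form, so Step (ii) applies to $u=\dot z_\ell$. Differentiating
\[
\nabla g^\top=W_{L+1}\diag(\varphi'(z_L))W_L\cdots\diag(\varphi'(z_1))W_1
\]
gives $|\nabla\dot g|\le C+C\sum_\ell|b_\ell\circ\dot z_\ell|$. Also $|\E\dot g|=|\dot\mu_{L+1}|\le1$. The Gaussian Poincar\'e inequality $\|f-\E f\|_{L^q}\le C\sqrt q\,\||\nabla f|\|_{L^q}$ closes the induction. Thus $\|g_\theta-g_{\theta'}\|_\star\le C\|\theta-\theta'\|$, and Assumption \ref{as:dim}(ii) follows.

\textbf{Step (iv). Normality.} We have
\[
\nabla^2g=\sum_{\ell=1}^L(\nabla z_\ell)^\top\diag(b_\ell\circ\varphi''(z_\ell))\nabla z_\ell .
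\]
So every $f$ in Assumption \ref{as:gauss} has $|\nabla f|\le C$ and $\E\|\nabla^2f\|_\op^4\le C\kappa_n$. The second-order Poincar\'e inequality \cite[Theorem 2.2]{chatterjee} states that
\[
d_{\mathrm{TV}}\big(f(x),N(\E f,\Var f)\big)\le\frac{2\sqrt5\,(\E|\nabla f|^4)^{1/4}(\E\|\nabla^2f\|_\op^4)^{1/4}}{\Var f}.
\]
This tends to zero if $\Var f>\kappa_n^{1/8}$. Otherwise both laws are within $o(1)$ of the point mass at $\E f$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:par}]
Hoeffding's inequality gives $\|g_\theta\|_{L^q}\le C\sqrt q$ and $\|g_\theta-g_{\theta'}\|_{L^q}\le C\sqrt q\max_m\|\theta_m-\theta'_m\|$. This proves Assumption \ref{as:dim}. Every $f$ in Assumption \ref{as:gauss} is a sum of $M$ independent centered variables bounded by $CM^{-1/2}$. Lindeberg's replacement argument gives the uniform normal approximation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
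After an affine change of coordinates in each block, $\theta^0=0$ and each Fisher matrix is the identity. Let $\psi(x)=(\nabla\bar u_m(0;x^m))_m\in\R^p$. This vector is centered and isotropic, with independent bounded blocks. Let $\Phi$ have rows $\psi(x_i)/\sqrt n$, and put $G=\Phi\Phi^\top$. Define
\[
\hat\beta=\sqrt{M/n}\ \Phi^\top(G+\tau I)^{-1}\big(y_i-g_{\theta^0}(x_i)\big)_{i\le n}.
\]
For the linear predictor $g_{\theta^0}+M^{-1/2}\psi^\top\hat\beta$ and every $t$,
\[
V_n=\tfrac1n\E\tr\big(G(G+\tau I)^{-2}\big),\qquad T_n=\tfrac{\tau^2}n\E\tr(G+\tau I)^{-2}.
\]
We have $\Var(\psi^\top Q\psi)=O(n)$ uniformly over contractions $Q$, so $G$ obeys the Marchenko--Pastur law \cite{baizhou}. The two quantities therefore converge to $m+\tau m'$ and $-\tau^2m'$.

Let $\chi$ be a smooth map with bounded derivatives that is the identity near $0$ and takes values in a small ball. Set $\hat\theta_m=\chi(\hat\beta_m)$, and let $R(x)$ be the difference between $g_{\hat\theta}(x)$ and the linear predictor. For every $x$, including the training inputs, $|\nabla_{\hat\beta}R(x)|^2\le C|\hat\beta|^2/M$. Moreover, $\|\partial\hat\beta/\partial\xi\|_\op\le C\sigma$ and $\E|\hat\beta|^2/M\le C\sigma^2$. Hence $\E\sup_x|\nabla_\xi R(x)|^2\le C\sigma^4$. By the Gaussian Poincar\'e inequality in $\zeta'$, adding $R$ changes $V_n(t)^{1/2}$ and $T_n(t)^{1/2}$ by at most $C\sigma$.
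\end{proof}

\end{document}
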